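\documentclass[aps,tightenlines,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newenvironment{remark}{\par\noindent{\bf Remark.\ }\it}{\par\medskip}

\begin{document}

\title{Digital MemComputing Started from Blank Long-Term Memory Needs Near-Exhaustive Search in the Worst Case, Even with Voltage Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf
Digital memcomputing machines attack Boolean satisfiability (SAT) by coupling continuous voltages to memory variables. The machine of Bearden, Pei and Di Ventra performs well on planted benchmarks, and has been argued to solve satisfiable 3-SAT formulas of fixed clause density in at most linear continuous time. A trapped trajectory would not by itself decide the power of this machine, since one can restart it or shake it with noise. Here, we find its worst-case exponent with both remedies allowed. For every $\eta>0$ and every bound on the strength of white noise on the voltages, we construct satisfiable $N$-variable formulas of fixed density on which a run finds a solution within time $2^N$ with probability at most $2^{-(1-\eta)N}$. The run starts from random voltages, blank long-term memory, and customary nonzero values of the short-term memory. Guessing achieves $2^{-N}$, so the exponent is optimal. We also prove that the known bound $4^{-N}$ on the basin of attraction of the noiseless machine has the optimal exponent when both memories start blank. A restriction on the initial memory is needed: with preloaded long-term memory, the same noiseless equations solve every large satisfiable formula with boundedly many occurrences per variable with probability at least $2^{-(2/3+\eta)N}$. The results concern the continuous-time equations and use no complexity assumption.
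}

\bigskip

A 3-SAT formula is a conjunction of $M$ clauses over $N$ Boolean variables, each clause being a disjunction of literals of three distinct variables. If the formula is satisfiable, a random assignment satisfies it with probability at least $2^{-N}$. This is the baseline for any solver that is repeated from random starting points.\\

Some simple algorithms improve the exponent on every formula. Up to polynomial factors, the algorithm of Paturi, Pudl\'ak and Zane (PPZ) succeeds with probability at least $2^{-2N/3}$~\cite{ppz}, and the random-walk form of WalkSAT with probability at least $(3/4)^N$~\cite{schoening}. Faster algorithms are known~\cite{jiangcai}, and subexponential ones have recently been announced (see Ref.~\onlinecite{diaslima}). In the other direction, specially built formulas give unconditional lower bounds for particular local-search procedures~\cite{hirsch,gao}. We ask where a physical solver lies on this scale.\\

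\noindent{\bf Dynamical systems as solvers}

Ercsey-Ravasz and Toroczkai introduced a continuous-time solver whose clause weights can grow exponentially~\cite{ert}. Within the framework of digital memcomputing machines (DMMs)~\cite{dmm}, Bearden, Pei and Di Ventra proposed a system whose weights are bounded by $10^4M$~\cite{bpd}. They observed power-law scaling on planted instances. They proved that, when the short-term memory starts at zero, the solutions attract at least a fraction $4^{-N}$ of the initial voltages. They also gave a field-theoretic argument that a solution is reached in time $O(N)$ at fixed $M/N$, and that physical noise leaves this time polynomial.\\

Later simulations on planted instances found that all sampled initial conditions lead to a solution when the time step is small~\cite{zhang}, and that the machine tolerates moderate noise on its memory variables~\cite{nguyen}. Exponential worst-case behavior had been suspected for earlier DMMs~\cite{survey}. We know of no previous determination of a worst-case exponent for the machine of Ref.~\onlinecite{bpd}, with or without noise.\\

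\noindent{\bf The worst case of digital memcomputing}

Exhibiting a spurious attractor does not give such an exponent. If the attractor captures half of the initial conditions, two attempts suffice on average. If its barrier has fixed height, noise crosses it in constant expected time. An optimal lower bound needs a trap that captures every initial condition except those that have almost guessed a solution, and that holds against noise for exponential time.\\

Here, we construct such a trap for the equations in Box 1. Formal statements and complete proofs are in the supplementary material (SM).\\

\begin{mdframed}
\noindent{Box 1. \bf The machine}

Variable $i$ has a voltage $v_i\in[-1,1]$. The {\it falsity} $u_\ell\in[0,1]$ of a literal $\ell$ is $(1-v_i)/2$ if $\ell$ is the variable itself, and $(1+v_i)/2$ if $\ell$ is its negation. Clause $m$ has constraint function $C_m=\min_{\ell\in m}u_\ell$. A literal attaining the minimum is a {\it best} literal of $m$. The formula is {\it solved} when $C_m<1/2$ for all $m$.

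Each clause has a short-term memory $x_{s,m}\in[0,1]$ and a long-term memory $x_{l,m}\in[1,K]$. It pushes its literal $\ell$ towards TRUE with force
\begin{equation}\label{force}
f_{m,\ell}=a_m\min_{\ell'\in m\setminus\{\ell\}}u_{\ell'}+b_m\theta_{m,\ell}C_m,\qquad
a_m=x_{l,m}x_{s,m},\quad b_m=(1+\zeta x_{l,m})(1-x_{s,m}).
\end{equation}
The two summands are the gradient-like and rigidity terms. The factor $\theta_{m,\ell}\in[0,1]$ vanishes unless $\ell$ is best, and $\sum_\ell\theta_{m,\ell}\geq1$. Let $F_i^+$ and $F_i^-$ be the total forces on the positive and the negative literal of variable $i$. Then
\begin{align}
dv_i&=(F_i^+-F_i^-)\,dt+2\sigma_i(t)\,dW_i,\label{volt}\\
\dot x_{s,m}&=\beta(x_{s,m}+\epsilon)(C_m-\gamma),\label{short}\\
\dot x_{l,m}&=\alpha(C_m-\delta),\label{long}
\end{align}
with every variable confined to its interval. The $W_i$ are independent Brownian motions, and the $\sigma_i(t)$ are arbitrary deterministic schedules with $|\sigma_i(t)|\leq\sigma$. For $\sigma=0$ these are Eqs.~(2)--(6) of Ref.~\onlinecite{bpd}.

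Throughout, the parameters are fixed and satisfy
\[
\alpha,\beta>0,\qquad 0<\epsilon,\zeta\leq1,\qquad 0<\gamma<\tfrac12,\qquad 0<\delta<\gamma(1-\gamma).
\]
The published values $\alpha=5$, $\beta=20$, $\gamma=1/4$, $\delta=1/20$, $\epsilon=10^{-3}$ and $10^{-3}\leq\zeta\leq10^{-1}$ qualify. The published cap is $K=10^4M$. We also allow other caps, including $K=\infty$.

In a {\it standard start}, the voltages are independent and uniform on $[-1,1]$, the long-term memory is blank ($x_{l,m}=1$), and $x_{s,m}\geq s_0C_m$ for a fixed $s_0\in(0,1]$. This covers any positive constant value of $x_{s,m}$, and the value $x_{s,m}=C_m$ used in Ref.~\onlinecite{nguyen}.
\end{mdframed}

\noindent{\bf Results and discussion}

Our main result is Theorem~\ref{main}. For every $\sigma$, $s_0$ and $\eta>0$ there is one finite satisfiable formula with the following property. On any disjoint union of its copies, with $N$ variables in total, a run from a standard start with $K=10^4M$ obeys
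\[
\Pr[\text{solved at some time }t\leq2^N]\leq2^{-(1-\eta)N}.
\]
For $K=\infty$ the same bound holds for the probability of {\it ever} being solved. Consequently, a strategy that uses standard starts and succeeds with probability $1/2$ must make at least $2^{(1-\eta)N-1}$ runs or allow a run longer than $2^N$. Reading the signs of the initial voltages already succeeds with probability at least $2^{-N}$. The worst-case exponent is therefore exactly $1$.\\

These formulas have fixed density and boundedly many occurrences per variable, so they contradict the linear-time claim in Sec.~XI of the SM of Ref.~\onlinecite{bpd}. They are also easy: a conventional algorithm solves them in linear time, one component after another.\\

If the cap is at most $N^{5/6}$, the form of the memory equations is irrelevant. On a denser family of formulas, the same lower bound then holds from a standard start for {\it all} memory equations with bounded drift and bounded noise, even equations that depend on a solution (Proposition~\ref{anymem}).\\

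The basin theorem of Ref.~\onlinecite{bpd} concerns a different start, with $x_s=0$ and no noise. It guarantees a basin of relative volume $\gamma^N$ in voltage space, which is $4^{-N}$ for the published parameters. One might expect the true basin to be at least as large as an orthant, which has relative volume $2^{-N}$. This is false for $x_l=1$: on suitable formulas of bounded density, the basins of all solutions together have relative volume at most $\gamma^{(1-\eta)N}$ (Theorem~\ref{basin}).\\

The initial memory does leave room for improvement. Set $x_s=0$, and load each $x_{l,m}$ with a simple function of the magnitudes of the three initial voltages in its clause. The noiseless equations then carry out the PPZ algorithm. With $K=10^4M$ they succeed with probability at least $2^{-(2/3+\eta)N}$ on every large satisfiable formula in which each variable occurs at most $M^{c}$ times, for some $c=c(\eta)>0$ (Theorem~\ref{primed}). This is no record among algorithms. It shows that the lower bound cannot be extended to all initial memories, even on the same formulas.\\

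\noindent{\bf How memory locks in an error}

Each copy of our formula has a small {\it core} and a much larger {\it payload}. In a solution almost all variables are TRUE. If even a small fixed fraction of the payload starts clearly FALSE, it drives the whole core to FALSE before the payload has had time to move. This is the origin of the factor $2^{-(1-\eta)N}$.\\

Each core variable is then pushed up by one violated {\it load} clause and held down by many satisfied {\it holding} clauses. The short-term memory of the holding clauses decays to zero. Each of them then acts on its best literal alone, and the violation is not passed on to any other variable.\\

Meanwhile, the weight of the load clause grows linearly in time. Equation~(\ref{long}) acts as an integral controller and makes the holding weights grow in proportion. The barrier around the wrong assignment thus rises until the load reaches the cap, and noise needs time $e^{\Omega(K)}$ to cross it. The effect resembles annealing with a temperature falling as $1/t$, much faster than the logarithmic cooling that guarantees success~\cite{hajek}. Since $K$ is proportional to the size of the whole formula, a component of constant size stays trapped for a time exponential in $N$.\\

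\noindent{\bf Conclusions}

From standard starts, restarts and bounded voltage noise leave this DMM with the worst-case exponent of exhaustive search. With both memories blank, the exponent in its published basin bound cannot be improved. Preloading the long-term memory gives an exponential improvement on sparse formulas.\\

Our formulas are constructed for the purpose, and their components are large. The theorems do not address typical planted instances or the forward-Euler discretization. Noise on the memory variables is covered only for $K\leq N^{5/6}$; whether it improves the worst case when $K=10^4M$ remains open.

\newpage
\section*{Supplementary Material}

\section{Summary of Major Results}

\begin{itemize}
\item In Sections~\ref{secrun} and \ref{secnoise}, we define a {\bf run} and bound the fluctuations of the noise over exponentially long times.
\item In Section~\ref{seclock}, we show that the long-term memory {\bf locks} a variable that has one load clause and many holding clauses.
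\item In Section~\ref{secmain}, we prove the {\bf lower bound with noise and restarts}, and extend it to other memory equations when $K\leq N^{5/6}$.
\item In Section~\ref{secbasin}, we show that the noiseless {\bf basin bound} $\gamma^N$ has the optimal exponent when both memories start blank.
\item In Section~\ref{secprime}, we show that the noiseless machine with {\bf preloaded memory} attains the PPZ exponent when $K$ is a large power of the number of occurrences per variable.
\end{itemize}

\section{Runs of the Machine}\label{secrun}

Write $p_i=(1+v_i)/2$. The negative literal of variable $i$ has falsity $p_i$, and the positive one has falsity $1-p_i$. Put $B_i(t)=\int_0^t\sigma_i\,dW_i$.

\begin{definition}[Run]
A {\bf run} is a continuous adapted process with $p_i\in[0,1]$ and
\begin{equation}\label{sde}
dp_i=\tfrac12(F_i^+-F_i^-)\,dt+dB_i+dJ_i^0-dJ_i^1 .
\end{equation}
Here $J_i^0$ and $J_i^1$ are continuous and nondecreasing, and increase only when $p_i=0$ and $p_i=1$, respectively. The memories obey Eqs.~(\ref{short}) and (\ref{long}), except that a derivative pointing out of the allowed interval is replaced by zero. The $\theta_{m,\ell}$ are any progressively measurable choice permitted in Box 1. Parts of a formula that share no variable are run independently.
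\end{definition}

\begin{remark}
A unique best literal has $\theta_{m,\ell}=1$. At ties, the definition covers both conventions of Ref.~\onlinecite{bpd} and their convex combinations. Our statements hold for every run, so uniqueness of trajectories is not needed.
\end{remark}

\begin{lemma}[Forces]\label{forces}
For every clause, $1\leq a_m+b_m\leq2x_{l,m}$. Moreover,
\[
f_{m,\ell}\leq2x_{l,m}\min_{\ell'\in m\setminus\{\ell\}}u_{\ell'},\qquad \sum_{\ell\in m}u_\ell f_{m,\ell}\geq C_m^2,
\]
and $f_{m,\ell}\geq C_m$ if $\ell$ is the unique best literal.
\end{lemma}

\begin{proof}
The sum $a_m+b_m$ is a convex combination of $x_{l,m}$ and $1+\zeta x_{l,m}$. The other claims follow from Eq.~(\ref{force}), since every literal of $m$ has falsity at least $C_m$.
\end{proof}

Two constants recur below:
\[
t_1=2+\frac{2}{\beta\epsilon\gamma},\qquad L=1+\alpha t_1 .
\]
If the long-term memory starts blank, then $x_{l,m}\leq L$ up to time $t_1$. Equation~(\ref{short}) also gives
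\begin{equation}\label{settle}
C_m\leq\tfrac\gamma2\text{ on }[2,t_1]\ \Longrightarrow\ x_{s,m}(t_1)=0,\qquad
C_m\geq\tfrac34\text{ on }[2,t_1]\ \Longrightarrow\ x_{s,m}(t_1)=1,
\end{equation}
because in both cases $|C_m-\gamma|\geq\gamma/2$. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $K$, nor on the size parameters $D$ and $h$ below.

\section{Control of the Noise}\label{secnoise}

Let $D$ be a large integer, which will be the number of holding clauses per variable. The restoring force of the trap will be at least of order
\[
\kappa(t)=\max\{D,\min(t,K)\}.
\]

\begin{definition}[Quiet Path]
A continuous path $X$ is {\bf $\lambda$-quiet} up to time $T$ if
\[
|X(t)-X(t')|\leq\lambda\sqrt{1+\kappa(t)(t-t')}\qquad\text{for all }0\leq t'\leq t\leq T.
\]
\end{definition}

\begin{lemma}[Martingales Are Quiet]\label{quiet}
For $s,\lambda>0$ there is $c>0$ such that the following holds for all large $D$ and all $K\in[1,\infty]$. A continuous martingale $X$ with $d\langle X\rangle\leq s^2dt$ is $\lambda$-quiet up to $T=e^{c(D+K)}$ with probability at least $1-e^{-cD}$.
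\end{lemma}

\begin{proof}
We use the exponential martingale inequality~\cite{ry}: on a fixed interval of length $\tau$, the probability that $X$ moves by $x$ or more from its value at the left endpoint is at most $2e^{-x^2/(2s^2\tau)}$.

For an integer $j\geq1$, put $\kappa_j=\kappa(j-1)$ and take the multiples of $1/\kappa_j$ in $[0,j]$ as a grid. We require that $|X(g)-X(g')|\leq\frac\lambda3\sqrt{\kappa_j(g-g')}$ for all grid points $g'<g$. We also require that $|X-X(g)|\leq\lambda/3$ on each cell $[g,g+1/\kappa_j]$. These are at most $Cj^2\kappa_j^2$ conditions, and each fails with probability at most $2e^{-\lambda^2\kappa_j/(18s^2)}$. If they hold, then for $t\in[j-1,j]$ and $t'\leq t$, rounding both times down to the grid gives
\[
|X(t)-X(t')|\leq\tfrac{2\lambda}3+\tfrac\lambda3\sqrt{1+\kappa_j(t-t')}\leq\lambda\sqrt{1+\kappa(t)(t-t')}.
\]
Since $2\kappa_j\geq D+\min(j,K)-1$, there is $c'>0$ such that the total failure probability is at most
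\[
C\sum_{j\leq T+1}j^2e^{-c'(D+\min(j,K))}\leq Ce^{-c'D}+CT^3e^{-c'(D+K)}.
\]
The last term is absent for $K=\infty$. Take $c=c'/6$.
\end{proof}

\begin{lemma}[Barrier]\label{barrier}
Let $X$ be $\lambda$-quiet up to time $t$, and let $g>2\lambda$. Let $Y$ be continuous on $[t_0,t]$, with $Y(t_0)\leq y-g$ and $Y<y$ on $[t_0,t)$. Suppose that
\[
Y(t)-Y(t')\leq-g\kappa(t)(t-t')+X(t)-X(t')
\]
for every $t'\geq\max\{t_0,t-1/\kappa(t)\}$ such that $Y\geq y-g$ on $[t',t]$. Then $Y(t)<y$.
\end{lemma}

\begin{proof}
Suppose $Y(t)=y$. Let $t'$ be the later of $t-1/\kappa(t)$ and the last time at which $Y=y-g$. Then $|X(t)-X(t')|\leq\sqrt2\lambda<g$. In the first case, the right side of the inequality is negative and the left side is not. In the second case, the left side equals $g$ and the right side is smaller.
\end{proof}

\section{Locking by Long-Term Memory}\label{seclock}

\begin{lemma}[Locking]\label{lock}
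There are $c_0,\lambda_0,D_0>0$, depending only on the parameters, with the following property for all $D\geq D_0$ and all $K$. Consider a run started with $x_l=1$, a time $t^*\geq t_1$, and a variable $z$ with $p_z(t_1)\leq\gamma/2$. Suppose $B_z$ is $\lambda_0$-quiet up to $t^*$, and that throughout $[t_1,t^*]$:
\begin{enumerate}
\item[(a)] $F_z^+$ comes from a single {\bf load} clause, which has $x_s=1$ and all falsities at least $1-\gamma$;
\item[(b)] $\bar z$ is the unique best literal of $D$ fixed {\bf holding} clauses, which have $x_s=0$;
\item[(c)] all other clauses containing $\bar z$ have $x_s=0$, and the sum $\Theta_z$ of their constraint functions has mean at most $c_0D$ on every interval $[t-\tau,t]\subseteq[t_1,t^*]$ with $\tau\geq c_0\kappa(t)/D$.
\end{enumerate}
Then $p_z<\gamma$ on $[t_1,t^*]$.
\end{lemma}

\begin{proof}
Let $S(t)$ be the long-term memory of the load clause, and let $H(t)\geq D$ be the sum of $1+\zeta x_{l,m}$ over the holding clauses. Then $0\leq\dot S\leq\alpha$ and $|\dot H|\leq\alpha D$. Below the cap, $\dot S\geq\alpha(1-\gamma-\delta)\geq\alpha/4$. Hence
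\begin{equation}\label{Slow}
S(t)\geq c\min(t,K)\qquad\text{on }[t_1,t^*].
\end{equation}

Let $m$ be any clause containing $\bar z$, and let $m'$ be a holding clause. Since $C_m\leq p_z=C_{m'}$, the difference $x_{l,m}-x_{l,m'}$ cannot increase while it is positive. It is at most $L-1$ at time $t_1$, so $x_{l,m}\leq Lx_{l,m'}$. Averaging over $m'$ gives
\begin{equation}\label{compare}
1+\zeta x_{l,m}\leq LH/D .
\end{equation}
The forces on $z$ therefore satisfy
\begin{equation}\label{balance}
(1-\gamma)S\leq F_z^+\leq S,\qquad Hp_z\leq F_z^-\leq H\,(p_z+L\Theta_z/D).
\end{equation}

Fix constants with $\delta/(1-\gamma)<\xi'<\xi<\gamma$. We claim that $\xi H>S$ on $[t_1,t^*]$. This holds at $t_1$ when $D$ is large. Suppose it first fails at time $t$, and write $S_*=S(t)=\xi H(t)\geq\xi D$. Put
\[
\tau=c_1S_*/D,\qquad c_1=(1/\xi'-1/\xi)/\alpha .
\]
For large $D$ we have $t-t_1\geq(S_*-L)/\alpha\geq\tau$. On $[t-\tau,t]$, the bounds on the derivatives give
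\[
H\leq S_*/\xi',\qquad S\geq(1-\alpha c_1/D)S_* .
\]
No holding clause is at the cap on this interval, since Eq.~(\ref{compare}) would then give $\zeta K\leq LK/(\xi'D)$, which is false for large $D$. By Eq.~(\ref{Slow}) and $S_*\geq\xi D$, we have $\kappa(t)\leq CS_*$. Thus (c) applies to the interval if $c_0$ is small.

Let $\bar p$ be the mean of $p_z$ on the interval. By (a), $p_z\leq\gamma$, so $J_z^1$ is constant. Integrating Eq.~(\ref{sde}) and using Eq.~(\ref{balance}), with $\lambda_0\leq1$, we obtain
\[
1\geq\frac{S_*\tau}{2}\Big[(1-\gamma)\Big(1-\frac{\alpha c_1}{D}\Big)-\frac{\bar p+Lc_0}{\xi'}\Big]-\sqrt{1+CS_*\tau}.
\]
As $S_*\tau\geq c_1\xi^2D$, it follows that $\bar p\geq\xi'(1-\gamma)-Lc_0-CD^{-1/2}$. For small $c_0$ and large $D$, this is at least $\delta+g_0$, where $g_0=(\xi'(1-\gamma)-\delta)/2>0$. By Eq.~(\ref{long}), $\xi H-S$ increases over the interval by at least $(\xi\zeta Dg_0-1)\alpha\tau>0$. But it is positive at $t-\tau$ and zero at $t$. This contradiction proves the claim.

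When $p_z\geq(\xi+\gamma)/2$, its drift is now at most $(S-Hp_z)/2\leq-(\gamma-\xi)H/4$. Also $H\geq\max(D,S)\geq c\kappa$, and $\kappa$ changes by at most a factor $2$ over a unit of time. For small $\lambda_0$, Lemma~\ref{barrier} shows that there is no first time at which $p_z=\gamma$.
\end{proof}

\begin{remark}
Condition (c) makes the holding clauses carry the load. Otherwise, clauses that noise can later release might carry it instead, and the holding weights would be left too small.
\end{remark}

\section{Lower Bound with Noise and Restarts}\label{secmain}

\subsection{The Formula}

\begin{definition}[Trap Formula]
Let $h$ be a large multiple of $3$, and put $k=\lceil h^{3/4}\rceil$ and $D=\binom{h-1}{2}$. The formula $\Gamma_h$ has a {\bf core} $Z$ of $h$ variables and a {\bf payload} of $k$ blocks of $h$ variables each, so $n=(k+1)h$ variables in all. Its clauses are:
\begin{itemize}
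\item {\bf load:} $(z\vee z'\vee z'')$ for each triple in a fixed partition of $Z$ into triples;
\item {\bf holding:} $(\bar z\vee z'\vee z'')$ for each $z\in Z$ and each of the $D$ pairs $\{z',z''\}\subseteq Z\setminus\{z\}$;
\item {\bf trigger:} $(\bar z\vee y\vee y')$ for each $z\in Z$ and each pair $\{y,y'\}$ within a block;
\item {\bf release:} $(y\vee y'\vee y'')$ for each triple within a block.
\end{itemize}
\end{definition}

The all-TRUE assignment satisfies $\Gamma_h$. Every solution has a TRUE core variable, and hence at most one FALSE variable in each block. Each variable has at most $2h^2$ positive occurrences, and payload variables have no negative ones. Note that $D/n\to\infty$ as $h\to\infty$.

We follow the core and the payload through
\[
\rho=\Big(\frac1h+\sum_{z\in Z}p_z^2\Big)^{1/2},\qquad E=\sum_yu_y^2,\qquad \Psi=\sum_{m\text{ release}}C_m^2,
\]
where $u_y=1-p_y$. It\^o's formula and Lemma~\ref{forces} give
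\begin{align}
d\rho&\leq\frac1{2\rho}\Big[\sum_{z\in Z}p_z(F_z^+-F_z^-)+h\sigma^2\Big]dt+dX^\rho,\label{drho}\\
dE&\leq(kh\sigma^2-\Psi)\,dt+\sqrt{kh}\,dX^E.\label{dE}
\end{align}
The reflection terms have been dropped because they are zero or negative. The martingales are $dX^\rho=\sum_zp_z\,dB_z/\rho$ and $dX^E=-2\sum_yu_y\,dB_y/\sqrt{kh}$. Each has quadratic variation at most $4\sigma^2$ per unit time.

\subsection{Falling into the Trap}

Fix $\omega\in(0,1/8)$ and consider a run on $\Gamma_h$ from a standard start. Let $A$ be the set of payload variables with $u_y(0)\geq\frac12+2\omega$. In this subsection we assume:
\begin{enumerate}
\item[(G1)] $|A|\geq\omega kh$;
\item[(G2)] the $n+2$ paths $B_i$, $X^\rho$, $X^E$ are $\lambda$-quiet up to a time $T\geq t_1$.
\end{enumerate}
Constants may depend on the parameters and on $\sigma$, $s_0$, $\omega$. We take $\lambda\leq\lambda_0$ to be a sufficiently small constant, and then $h$ sufficiently large.

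\begin{lemma}[Collapse]\label{collapse}
Let $t_c=h^{-17/8}$. The formula is not solved during $[0,t_c]$, and $\rho(t_0)\leq\gamma/4$ for some $t_0\leq t_c$.
\end{lemma}

\begin{proof}
During $[0,t_c]$ no memory variable moves by more than $s_0/20$. In particular, every force is at most $4$. Integrate Eq.~(\ref{sde}) from the last zero of $p_i$, or from time $0$ if there is none. For every variable and every $t\leq t_c$, this gives
\[
p_i(t)\leq p_i(0)+4h^2t_c+2\lambda\leq p_i(0)+\omega .
\]
Thus all members of $A$ keep falsity above $1/2$. By (G1) and convexity, at least $\omega^2kh^2/3$ pairs of them lie in a common block. One such pair already shows that the formula is not solved.

Consider the trigger clause formed by such a pair and a core variable $z$. If $p_z(0)\leq1/4$, then $\bar z$ remains its unique best literal and receives force at least $p_z$. If $p_z(0)>1/4$, then $C_m(0)>1/4$, so $x_{s,m}\geq s_0/5$ throughout, and $\bar z$ receives force at least $s_0/10$. In either case, summing over the pairs gives $F_z^-\geq ckh^2p_z$.

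On the other hand, $\sum_zp_zF_z^+\leq Ch^{5/2}\rho$ by the Cauchy--Schwarz inequality. While $\rho>\gamma/4$ we have $\sum_zp_z^2\geq\rho^2/2$, so the drift in Eq.~(\ref{drho}) is at most $-ch^{11/4}$. If this lasted until $t_c$, we would have $\rho(t_c)\leq\sqrt{h+1}-ch^{5/8}+2\lambda<0$.
\end{proof}

\begin{lemma}[Holding]\label{hold}
Let $t\in[t_0,T]$ satisfy $\kappa(t)=D$, and suppose all long-term memories are at most $h^{1.49}$ up to time $t$. Then $\rho<\gamma/2$ on $[t_0,t]$.
\end{lemma}

\begin{proof}
Suppose $\gamma/4\leq\rho\leq\gamma/2$, so that every $p_z<1/4$. The holding clause $(\bar z\vee z'\vee z'')$ has $\bar z$ as its unique best literal. Its contribution to the sum in Eq.~(\ref{drho}) is
\[
a_mp_z\big[p_{z'}+p_{z''}-\min(1-p_{z'},1-p_{z''})\big]-b_mp_z^2\leq-\tfrac14a_mp_z-b_mp_z^2\leq-p_z^2 .
\]
Trigger clauses contribute at most $0$. The load clauses together contribute at most $2h^{1.99}\rho$. The drift is therefore at most $-D\rho/4+Ch^{1.99}\leq-\gamma D/32$. Apply Lemma~\ref{barrier} with $y=\gamma/2$ and $g=\gamma/32$.
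\end{proof}

\begin{lemma}[Release]\label{release}
Let $\Theta$ be the sum of $\min(u_y,u_{y'})$ over all pairs within blocks. Its mean is at most $Ch^{15/8}$ on every interval $[t-\tau,t]\subseteq[0,T]$ with $\tau\geq c_0\kappa(t)/D$.
\end{lemma}

\begin{proof}
We have $\tau\geq c_0$ and $1+\kappa(t)\tau\leq CD\tau^2$. Integrating Eq.~(\ref{dE}), and using $0\leq E\leq kh$, shows that the mean of $\Psi$ is at most
\[
kh/c_0+kh\sigma^2+C\sqrt{khD}\leq Ch^2 .
\]
Order the falsities in a block as $u_{(1)}\geq\dots\geq u_{(h)}$. The block contributes $\sum_j(j-1)u_{(j)}$ to $\Theta$ and $\sum_j\binom{j-1}2u_{(j)}^2$ to $\Psi$. For $j\geq3$ we have $(j-1)^2\leq4\binom{j-1}2$. The Cauchy--Schwarz inequality then gives $\Theta\leq k+2\sqrt{kh\Psi}$. By concavity of the square root, the mean of $\Theta$ is at most $k+C\sqrt{kh^3}\leq Ch^{15/8}$.
\end{proof}

\begin{proposition}[Trapping]\label{trap}
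Under (G1) and (G2), $\Gamma_h$ is not solved at any time $t\leq T$.
\end{proposition}

\begin{proof}
Lemma~\ref{collapse} covers $[0,t_0]$. For later times it suffices to show that every $p_z<\gamma$, since the load clauses are then violated. Lemma~\ref{hold} gives $p_z<\gamma/2$ on $[t_0,t_1]$. By Eq.~(\ref{settle}), at time $t_1$ the holding and trigger clauses have $x_s=0$ and the load clauses have $x_s=1$.

Suppose $t^*\in[t_1,T]$ is the first time after $t_1$ at which some $p_z=\gamma$. On $[t_1,t^*]$, the holding and trigger clauses have $C_m\leq\gamma$ and the load clauses have $C_m\geq1-\gamma$. Their short-term memories therefore keep their values. Each holding clause acts only on its negative literal, which is its unique best literal. This gives conditions (a) and (b) of Lemma~\ref{lock} for every $z$. Condition (c) follows from $\Theta_z\leq\Theta$ and Lemma~\ref{release}, because $h^{15/8}=o(D)$. So every $p_z(t^*)<\gamma$, a contradiction.
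\end{proof}

\subsection{The Worst-Case Exponent}

\begin{theorem}[Lower Bound]\label{main}
Fix parameters as in Box 1, a noise bound $\sigma\geq0$, and $s_0\in(0,1]$, $\eta\in(0,1)$. There is $c>0$ such that the following holds for every sufficiently large multiple $h$ of $3$ and every $K\in[1,\infty]$. On any disjoint union of copies of $\Gamma_h$, with $N$ variables in total, every run from a standard start satisfies
\[
\Pr\big[\text{solved at some time }t\leq e^{c(D+K)}\big]\leq2^{-(1-\eta)N}.
\]
The time bound exceeds $2^N$ if $K\geq10^4M$. For a single copy it exceeds $2^N$ for every $K$.
\end{theorem}

\begin{proof}
Consider one copy. If (G1) fails, some set of $\lfloor\omega kh\rfloor$ payload variables contains $A$. The $u_y(0)$ are independent and uniform on $[0,1]$, so this has probability at most
\[
\binom{kh}{\lfloor\omega kh\rfloor}\Big(\frac12+2\omega\Big)^{(1-\omega)kh}\leq2^{-(1-\eta/2)kh},
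\]
provided $\omega$ is small in terms of $\eta$. By Lemma~\ref{quiet}, (G2) with $T=e^{c(D+K)}$ fails with probability at most $(n+2)e^{-cD}$. Since $kh/n\to1$ and $D/n\to\infty$, the two probabilities sum to at most $2^{-(1-\eta)n}$ for large $h$. By Proposition~\ref{trap}, this bounds the probability that the copy is solved by time $T$. The copies run independently and all must be solved, which gives the inequality.

The last two assertions follow because $c$ does not depend on $h$, while $M/N\to\infty$ and $D/n\to\infty$ as $h\to\infty$.
\end{proof}

\begin{remark}
Fixing $h$ and increasing the number of copies gives a family with fixed clause density and boundedly many occurrences per variable.
\end{remark}

\begin{corollary}[Restarts]
On these formulas with $K\geq10^4M$, consider a procedure that makes at most $Q$ runs from fresh standard starts, each of duration at most $2^N$. The duration and the noise schedules of a run may depend on the earlier runs, subject to the bound $\sigma$. The procedure succeeds with probability at most $Q\,2^{-(1-\eta)N}$.
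\end{corollary}

\begin{proof}
Apply Theorem~\ref{main} to each run, conditionally on the earlier ones, and add the probabilities.
\end{proof}

\begin{proposition}[Other Memory Equations]\label{anymem}
Replace Eqs.~(\ref{short}) and (\ref{long}) by arbitrary equations $dx=\mu\,dt+dX$, reflected at the ends of the same intervals. For each memory variable, $\mu$ is any adapted drift with $|\mu|\leq C_1$, and $X$ is any continuous martingale with $d\langle X\rangle\leq C_1dt$. Fix $C_1$, $\sigma$, $s_0$ and $\eta$. For large $h$, let $N$ be the number of variables of $\Gamma_h$, and let $K\leq N^{5/6}$. Then a run on $\Gamma_h$ from a standard start is solved by time $2^N$ with probability at most $2^{-(1-\eta)N}$.
\end{proposition}

\begin{proof}
Add the $2M$ new martingales to (G2). Their number is polynomial in $h$, so the probability estimate in Theorem~\ref{main} still holds. The displacement of a reflected path is at most the oscillation of its driving path. Thus no memory moves by more than $C_1t_c+2\lambda\leq s_0/20$ during $[0,t_c]$. This is the only property of the memory equations used in Lemma~\ref{collapse}, and Lemma~\ref{hold} uses none. Since $K\leq3h^{35/24}\leq h^{1.49}\leq D$, Lemma~\ref{hold} applies up to $T\geq e^{cD}\geq2^N$.
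\end{proof}

\section{Basin of Attraction}\label{secbasin}

In this section $\sigma=0$, and runs start with $x_s=0$ and $x_l=1$. By Sec.~VII of the SM of Ref.~\onlinecite{bpd}, such a run converges to a solution if every initial voltage is within $2\gamma$ of its value $\pm1$ in a fixed solution. These voltages fill a fraction $\gamma^N$ of $[-1,1]^N$.

Lemma~\ref{collapse} needed a positive initial short-term memory. We now use payload variables with few occurrences, which move slowly enough for that memory to build up.

\begin{lemma}[Pulling Down]\label{pull}
Fix $\omega,\tau,U>0$, and let $Q$ be sufficiently large. Suppose that throughout an interval $[t_a,t_b]$ of length at least $\tau$, variable $i$ has $F_i^+\leq U$ and occurs negatively in at least $Q$ fixed clauses whose other literals have falsity at least $\gamma+2\omega$. Then $p_i\leq(U+4/\tau)/Q$ on $[t_a+\tau,t_b]$.
\end{lemma}

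\begin{proof}
Suppose $p_i\geq\gamma+\omega$ on all of $[t_a,t_a+\tau/2]$. Then each of these clauses has $x_{s,m}(t)\geq\min\{1,\beta\epsilon\omega(t-t_a)\}$ and pushes the variable down with force at least $\gamma x_{s,m}$. For large $Q$, this lowers $p_i$ by more than $1$, which is impossible. So $p_i<\gamma+\omega$ at some time in this interval.

Whenever $p_i<\gamma+2\omega$, the negative literal is the unique best literal of these clauses, and $\dot p_i\leq(U-Qp_i)/2$. As $U/Q<\gamma$, the inequality $p_i<\gamma+\omega$ persists. For $t\geq t_a+\tau$ we obtain $p_i\leq U/Q+e^{-Q\tau/4}\leq(U+4/\tau)/Q$.
\end{proof}

\begin{theorem}[Optimality of the Basin Bound]\label{basin}
Let $\sigma=0$, $x_s(0)=0$ and $x_l(0)=1$. For every $\eta\in(0,1)$ there are satisfiable formulas with $N$ arbitrarily large and $M/N$ bounded such that, for every $K\in[1,\infty]$:
\begin{enumerate}
\item[(i)] outside a set of initial voltages of relative volume at most $\gamma^{(1-\eta)N}$, no run is solved at any time $t\geq t_1$;
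\item[(ii)] outside a set of relative volume at most $2^{-(1-\eta)N}$, no run is ever solved.
\end{enumerate}
\end{theorem}

\begin{proof}
Take variables $z_1,z_2,z_3$, a set of $h$ variables $w$, and $k$ blocks of $d$ variables $y$. The clauses are:
\begin{itemize}
\item the load clause $(z_1\vee z_2\vee z_3)$;
\item the holding clauses $(\bar z_i\vee w\vee w')$, for each $i$ and each of the $D=\binom h2$ pairs $\{w,w'\}$;
\item the trigger clauses $(\bar w\vee y\vee y')$, for each $w$ and each pair within a block.
\end{itemize}
The all-TRUE assignment is a solution. Every solution has a TRUE $z_i$, hence a TRUE $w$, and hence at most one FALSE variable per block. We fix a small $\omega\in(0,1/8)$, then large $d$ and $h$, and let $k\to\infty$. The density stays bounded.

Put $\vartheta=\gamma$ for (i) and $\vartheta=1/2$ for (ii). Let $A$ be the set of $y$ with $u_y(0)\geq\vartheta+4\omega$. A block has fewer than two members of $A$ with probability at most $d(\vartheta+4\omega)^{d-1}$. So at least $\omega k$ blocks have two or more, except with probability at most
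\[
2^k\big[d(\vartheta+4\omega)^{d-1}\big]^{(1-\omega)k}\leq\vartheta^{(1-\eta)N}.
\]
Assume from now on that they do.

Up to time $t_1$ every force is at most $2L$. With $\tau=\omega/(Lhd)$, the members of $A$ therefore have $u_y\geq\vartheta+3\omega$ on $[0,\tau]$. Let $t_b\in[\tau,t_1]$ be maximal such that they all have $u_y\geq\vartheta+2\omega$ on $[0,t_b]$. Lemma~\ref{pull}, with $Q=\omega k$ and $U=6hL$, gives $p_w=O(1/k)$ on $[\tau,t_b]$ for every $w$. By Lemma~\ref{forces}, a trigger clause then pushes $y$ with force at most $2Lp_w=O(1/k)$. Thus $u_y(t_b)>\vartheta+2\omega$ for all $y\in A$ when $k$ is large, and so $t_b=t_1$.

Next apply Lemma~\ref{pull} to each $z_i$ on $[\tau,t_1]$, with $Q=D$, $U=2L$ and delay $1$. For large $h$ it gives $p_{z_i}\leq\gamma/2$ on $[2,t_1]$. By Eq.~(\ref{settle}), at time $t_1$ the holding clauses have $x_s=0$ and the load clause has $x_s=1$.

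As long as all $p_{z_i}\leq\gamma$ and all $p_w\leq1/4$, these memories keep their values and $F_w^+=0$. So no $p_w$ increases. Lemma~\ref{lock}, with $B_z=0$ and $\Theta_z=0$, shows that no $p_{z_i}$ reaches $\gamma$. The load clause is therefore violated for all $t\geq t_1$, which proves (i). For (ii), two variables of one block also remain FALSE throughout $[0,t_1]$.
\end{proof}

\section{Preloaded Memory}\label{secprime}

In this section $\sigma=0$ and $K$ is finite. The PPZ algorithm visits the variables in random order, and guesses each value unless a clause forces it. We encode the order in the magnitudes of the initial voltages and the guesses in their signs. The counting argument is that of Ref.~\onlinecite{ppz}. What has to be shown is that the equations of Box 1 carry out the forced steps.

\begin{definition}[Preloaded Start]
Fix an integer $r\geq4$ and put $\Lambda=K^{1/r}$. Choose independent uniform voltages, and give variable $i$ the {\bf level} $\lceil r|v_i(0)|\rceil$. A clause is {\bf primed at level $j$} if one of its variables has level $j$ and the other two have level at least $j+2$. Such a clause starts with $x_{l,m}=\Lambda^j$, and every other clause with $x_{l,m}=1$. All short-term memories start at $0$.
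\end{definition}

A clause is {\it critical} for variable $i$ at a solution $\mathbf s$ if its only true literal under $\mathbf s$ belongs to $i$. Let $\Omega(\mathbf s)$ be the set of initial voltages with two properties. First, all levels are at least $2$. Second, every variable whose initial sign disagrees with $\mathbf s$ has a critical clause whose other two variables are at least two levels above it.

\begin{lemma}[Forced Steps]\label{forced}
There is $C_0$, depending only on the parameters, with the following property. Suppose each variable occurs in at most $\Delta$ clauses and $K\geq(C_0r\Delta)^{2r}$. Then in every run from a preloaded start in $\Omega(\mathbf s)$, the voltages at time $\Lambda^{-1/2}$ are nonzero and have the signs of $\mathbf s$.
\end{lemma}

\begin{proof}
By negating variables, we may assume that $\mathbf s$ is all TRUE. Put $\tau_j=\Lambda^{1/2-j}$, and note that $\Lambda^{1/2}\geq C_0r\Delta$. Up to time $\tau_1$, each $x_{l,m}$ stays within a factor $2$ of its initial value, and $x_{s,m}\leq2\beta\Lambda^{-1/2}\leq1/2$.

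Put $\nu=1/(4r)$. Let $t^*\leq\tau_1$ be maximal such that $\int_0^{t^*}F_i^-dt\leq\nu$ for all $i$. Then $v_i(t)\geq v_i(0)-\nu$ up to time $t^*$. We prove two statements by downward induction on $j$:
\begin{enumerate}
\item[(1)] for $\tau_{j+2}\leq t\leq t^*$, every best literal of a clause primed at level $j$ is positive;
\item[(2)] for $\tau_j\leq t\leq t^*$, every variable of level $j$ has $v_i\geq(j-1)/r-\nu$.
\end{enumerate}

For (1), the two higher variables of the clause have voltage at least $(j+1)/r-\nu$ by induction. The lowest has voltage at least $-j/r-\nu$. Note that $(j+1)/r-\nu>j/r+\nu$. If a higher variable occurs positively, its literal is therefore strictly better than every negative literal. Otherwise the lowest variable occurs positively, because $\mathbf s$ satisfies the clause, and its literal is the unique best one.

Statement (2) is immediate if $v_i(0)>0$. If $v_i(0)<0$, the variable has a critical clause primed at level $j$, and by (1) it is that clause's unique best literal from time $\tau_{j+2}$. From then on,
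\[
\dot v_i\geq\tfrac18\zeta\Lambda^j(1-v_i)-F_i^- .
\]
For $\tau_j\leq t\leq t^*$ this gives $1-v_i\leq2e^{-\zeta\Lambda^{1/2}/16}+\nu\leq1/r+\nu$, which proves (2).

We now bound the integral over $[0,t^*]$ of the force of one clause on a negative literal. For an unprimed clause it is at most $4\Lambda^{-1/2}$. For a clause primed at level $j$, the part before $\tau_{j+2}$ is at most $4\Lambda^{-3/2}$. Afterwards the force equals $x_{s,m}x_{l,m}C_m$, by (1).

The rigidity force on a positive literal vanishes when $v_i=1$. Hence $\dot v_i$ is at least that force minus $F_i^-$ almost everywhere, and the integral of that force is at most $2+\nu\leq3$. After $\tau_{j+2}$, the clause exerts a total rigidity force of at least $\zeta x_{l,m}C_m/2$ on at most three positive literals. So $\int x_{l,m}C_m\,dt\leq18/\zeta$ over this period, and the remaining part is at most $36\beta\Lambda^{-1/2}/\zeta$.

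Altogether, $\int_0^{t^*}F_i^-dt\leq C\Delta\Lambda^{-1/2}<\nu$ when $C_0$ is large. Thus $t^*=\tau_1$. All levels are at least $2$, so (2) gives $v_i(\tau_1)>0$ for every $i$.
\end{proof}

\begin{theorem}[Improvement by Preloading]\label{primed}
For every $\eta>0$ there is $r$ with the following property. Take any satisfiable 3-SAT formula in which each variable occurs in at most $\Delta$ clauses, and let $(C_0r\Delta)^{2r}\leq K<\infty$. A noiseless run from a preloaded start is solved by time $1$ with probability at least $2^{-(2/3+\eta)N}$.
\end{theorem}

\begin{proof}
The sets $\Omega(\mathbf s)$ are disjoint. To see this, suppose a point lies in $\Omega(\mathbf s)\cap\Omega(\mathbf s')$, and take a variable of highest level on which the two solutions differ. Its initial sign disagrees with one of them, say $\mathbf s$. It then has a critical clause at $\mathbf s$ whose other variables are at higher levels, and $\mathbf s'$ violates that clause.

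Let $I(\mathbf s)$ be the number of variables that have a critical clause at $\mathbf s$. All levels are at least $2$ with probability $(1-1/r)^N$; condition on this event. In a given clause, some two levels differ by at most $1$ with probability at most $9/(r-1)$. By symmetry, a given variable of the clause is at least two levels below the others with probability at least $\frac13-\frac3{r-1}$.

Given the levels, let $\varphi$ count the variables that have this property in one of their critical clauses. Their signs are unrestricted in $\Omega(\mathbf s)$, so the conditional probability of $\Omega(\mathbf s)$ is $2^{\varphi-N}$. Jensen's inequality yields
\[
\Pr[\Omega(\mathbf s)]\geq(1-1/r)^N\,2^{-3N/(r-1)}\,2^{-2N/3}\,2^{(I(\mathbf s)-N)/3}.
\]
We use the following inequality of Ref.~\onlinecite{ppz}: for any nonempty subset of $\{0,1\}^N$, the sum of $2^{I(\mathbf s)-N}$ over its points is at least $1$, where $I(\mathbf s)$ counts the neighbors of $\mathbf s$ outside the subset. For the set of solutions this agrees with our $I(\mathbf s)$. Since $I(\mathbf s)\leq N$, we also have $\sum_{\mathbf s}2^{(I(\mathbf s)-N)/3}\geq1$. Sum over the solutions, take $r$ large, and apply Lemma~\ref{forced}.
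\end{proof}

\begin{remark}
For $K=10^4M$ and large $M$, the hypothesis holds whenever $\Delta\leq M^{1/(3r)}$. In particular it holds for large disjoint unions of a fixed $\Gamma_h$, on which a standard start succeeds by time $2^N$ with probability at most $2^{-(1-\eta)N}$.
\end{remark}

\end{document}
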